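# Fundamental limits for control of instability in Vlasov–Poisson equations with sparse and noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a controller with finitely many noisy density sensors can imitate, for all time, the fully observed expert that cancels the electric field of a nonlinear Vlasov–Poisson plasma. Apart from marginal cases, the Penrose criterion decides the answer, in every dimension and for initial data of any size. If a velocity profile has a growing mode, then under every policy and at every positive noise level, the probability that the plasma stays confined near it forever is zero. While confinement lasts, the squared error in predicting the sensor readings accumulates at a rate of essentially at least $2\sigma^2\Gamma$, where $\sigma^2$ is the noise variance and $\Gamma$ is the sum of the growth rates. This constant is sharp. Conversely, for arbitrarily large analytic data, finitely many sampled sensors produce exponential Landau damping for all time if they are noiseless, or if they are noisy and the expert's final profile is Penrose stable.

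## 1 Introduction

Many plasma states that one would like to sustain, such as two counter-propagating beams, are unstable. With exact knowledge of the plasma, the instability is easy to remove. An external field that cancels the self-consistent field turns the dynamics into free transport, and phase mixing then damps the electric energy. A real controller has less to work with: it reads finitely many sensors at discrete times, and every reading carries noise.

Xia, Li and Mou [1] proposed to learn such a controller by imitating the cancelling expert. In their guarantee, the imitation error is multiplied by a factor that grows rapidly in time. They later showed that exponential growth can occur for behavior cloning, and that a small on-policy loss gives polynomial growth [2]. Both guarantees end at a finite horizon. It has been unclear whether this is due to the learning method, to the analysis, or to the observations themselves:

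> *For which plasmas can some policy with sparse and noisy observations follow the expert forever, and what error is unavoidable for the others?*

We answer this question in the observation model of [1], extended to any dimension.

- **Impossibility.** With noisy sensors, no policy confines the plasma permanently near a linearly unstable profile with positive probability (Theorem 1). The policy may have unlimited memory and may know the equation and the law of the initial state. The initial data need not be close to the profile.
- **The price of noise.** We bound from below the prediction error of every confining policy, in terms of the growth rates and of the resolution entropy introduced in [1] (Theorem 2). An explicit policy shows that the constant is sharp (Theorem 3).
- **Landau damping for large data.** A fixed finite set of noiseless sensors damps every initial state in a given analytic ball, however large, with no error floor. With noise, the same policy has polynomial error growth. If the expert's final profile is Penrose stable, noisy sensors suffice for all time (Theorem 4).

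The main difficulty in the lower bounds is that a confined plasma is only *weakly* close to equilibrium. It may carry filaments of order one at arbitrarily fine scales, so one cannot linearize in a strong norm. We show that the difference of two such solutions still obeys an invariant cone condition in a weighted $H^{-1}$ space, with the volume growth of the linearized equation.

### 1.1 Related work

**Control of kinetic instabilities.** Stabilizing fields have been designed from the initial state [3], from the full current state [4], and from delayed macroscopic observations [5]. Robustness to noise is tested numerically in [4]. The closest works are [1, 2]. The lower bound in [2] concerns one particular policy, whereas ours apply to all policies.

**Instability and Landau damping.** Linear instability [6] implies nonlinear instability of the uncontrolled system [7, 8]. Comparing growth rates with the stretching of particle trajectories is an idea used for the Euler equations by Lin and Zeng [9]. Nonlinear Landau damping of small perturbations of stable profiles is due to Mouhot and Villani [10]. Our proof of Theorem 4 borrows the shrinking analyticity radius and the separate norm for the density from [11, 12]. A large-data result for a screened two-species model appears in [13].

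**Information limits in control.** In finite dimensions, the sum of the unstable exponents governs the data rate [14], signal-to-noise ratio [15] and sensing information [16] needed for stabilization. The volume-growth argument comes from this literature [17, 18]. Almost sure failure over noisy channels is known for linear systems with external disturbances [19]. Our system is a nonlinear transport equation, and noise enters only through the sensors.

## 2 Problem setup

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We consider distributions of total mass one on $\mathbb T^d\times\mathbb R^d$ solving
$$\partial_tf+v\cdot\nabla_xf-(E+H)\cdot\nabla_vf=0,\qquad E=\nabla V,\qquad \Delta V=1-\rho,\qquad \rho=\int f\,dv. \tag{1}$$
Fix $q>d+1$ and $\alpha\in(0,1)$, and put $\langle v\rangle=(1+|v|^2)^{1/2}$. Let $\mathcal C^m_q$ be the space of $C^m$ functions with finite norm $\max_{n\le m}\sup\langle v\rangle^q|\nabla^nf|$. Controls $H$ are locally bounded in time with values in $C^1(\mathbb T^d)$, and solutions are locally bounded in time with values in $\mathcal C^1_q$. Such solutions exist and are unique on a maximal time interval. Positivity of $f$ is never used. Wave vectors $k,l$ lie in $2\pi\mathbb Z^d$, and $\hat f(k,\xi)=\iint fe^{-ik\cdot x-i\xi\cdot v}$.

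**Observation model.** At times $t_j=j\eta$, sensors at $x_1,\dots,x_N$ report
$$y_j=m_j+\sigma W_j,\qquad m_j=(\rho_{t_j}(x_i))_{i=1}^N,\qquad W_j\ \text{i.i.d. }\mathcal N(0,I_N),$$
where the noise is independent of $f_0$. We set $m_j=0$ if the solution has ceased to exist. A *policy* is any measurable rule giving $H_t$ as a function of $t$ and $(y_j)_{t_j\le t}$. Randomized policies are covered by conditioning on their seed.

### 2.1 The expert policy and unstable profiles

The expert applies $H=-E$. Its trajectory is $f^*_t(x,v)=f_0(x-tv,v)$, which converges weakly to $\int f_0\,dx$.

A *profile* is a function $\mu(v)$ of mass one with $\langle v\rangle^q\mu$ bounded. For $k\ne0$ and $\operatorname{Re}z>0$, define
$$D_k(z)=1+\int\frac{\mu(v)\,dv}{(z+ik\cdot v)^2}=1+\int_0^\infty e^{-zt}K_k(t)\,dt,\qquad K_k(t)=t\hat\mu(kt).$$
The *roots* are the zeros of the functions $D_k$ in $\operatorname{Re}z>0$, counted with multiplicity over all $k\neq 0$. The profile is *unstable* if it has a root. It is *Penrose stable* if each $D_k$ extends continuously and without zeros to $\operatorname{Re}z\ge0$. When there are finitely many roots, as for analytic profiles, we set
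$$\Gamma=\sum_{\text{roots }z}\operatorname{Re}z .$$

Let $L^2_q=L^2(\langle v\rangle^q\,dx\,dv)$. Let $\mathcal X$ be the Hilbert space of distributions $g=g^0+\operatorname{div}_{x,v}U$ with $g^0,U\in L^2_q$, equipped with the quotient norm $\|g\|$. This norm is dual to $\big(\iint(|\phi|^2+|\nabla\phi|^2)\langle v\rangle^{-q}\big)^{1/2}$. Write $U=(U^x,U^v)$. Since $q>d$, the maps
$$\rho[g]=\int g^0\,dv+\operatorname{div}_x\int U^x\,dv,\qquad E[g]=-\nabla\Delta^{-1}\rho[g]$$
are bounded from $\mathcal X$ to $H^{-1}(\mathbb T^d)$ and $L^2(\mathbb T^d)$ respectively. Here $\Delta^{-1}$ discards the mean.

**Proposition 1.** *For any profile $\mu$ and $\beta>0$, finitely many roots have real part at least $\beta$. Suppose none has real part exactly $\beta$, and let $\mathcal Lg=-v\cdot\nabla_xg+\operatorname{div}_v(E[g]\mu)$. There is a bounded projection $\Pi$ of $\mathcal X$ onto a finite-dimensional space $\mathcal U$ of mass-zero elements, commuting with $e^{t\mathcal L}$, such that*
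$$\|e^{t\mathcal L}(1-\Pi)\|\le Ce^{\beta t}\qquad(t\ge0).$$
*The eigenvalues of $A=\mathcal L|_{\mathcal U}$ are the roots with real part greater than $\beta$, with the same multiplicities.*

The proof is in Appendix A.1. We fix a Euclidean norm $|\cdot|$ on $\mathcal U$ and a number $\gamma>\beta$ such that $|e^{tA}a|\ge e^{\gamma t}|a|$ for $t\ge0$.

### 2.2 Confinement

We say that the plasma is *$(\mu,B,\delta)$-confined* on a time interval if the solution exists there and satisfies
$$\|f_t-\mu\|_{H^{-1}_{x,v}}\le\delta,\qquad \|E_t+H_t\|_{C^1}\le\delta,\qquad \|f_t\|_{\mathcal C^0_q}\le B,\qquad\|\rho_t\|_{C^\alpha}\le B. \tag{2}$$
The first two conditions say that the state is weakly close to $\mu$ and the action is close to the expert's. The last two exclude runaway particles and density spikes, and $B$ may be as large as one likes. No bound on the derivatives of $f_t$ is imposed.

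## 3 Limits of feedback and matching guarantees

### 3.1 Permanent confinement is impossible

If $f_0$ is known, the expert's field can be replayed without any sensors. We therefore assume that $f_0$ is uncertain in a dense set of directions, by amounts that may be arbitrarily small.

**Assumption 1.** We have $f_0=\bar f+\sum_{n\ge1}\theta_n\psi_n$, where the $\theta_n\in[-1,1]$ are independent and have densities. The function $\bar f\in\mathcal C^1_q$ has mass one. The $\psi_n$ have mass zero, satisfy $\sum_n\|\psi_n\|_{\mathcal C^1_q}<\infty$, and span a dense subspace of the mass-zero functions in $L^2_q$.

A rapidly convergent random Fourier–Hermite series is an example.

**Theorem 1.** *For every unstable profile $\mu$ and every $B>0$ there is $\delta(\mu,B)>0$ with the following property. Take any law satisfying Assumption 1, any sensors, any $\eta,\sigma>0$, and any policy. Then almost surely there are no unstable $\mu$, no $B$ and no $s$ for which the plasma is $(\mu,B,\delta(\mu,B))$-confined on $[s,\infty)$.*

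The proof is in Section 4.1.

The radius $\delta$ does not depend on $\sigma$, $\eta$ or $N$. Better sensors can postpone the exits from this fixed neighborhood, but cannot prevent them. The statement holds for all $\mu$ at once, so it covers the random target $\int f_0\,dx$ of the expert.

A policy is *sample-and-hold* if $H$ is constant on each interval $[t_j,t_{j+1})$, as in [1]. For such policies the control only needs to be bounded.

**Corollary 1.** *Under Assumption 1, let $\sigma>0$ and take any sample-and-hold policy. Almost surely, if*
$$\sup_{t\ge0}\big(\|f_t\|_{\mathcal C^0_q}+\|\rho_t\|_{C^\alpha}+\|H_t\|_{C^{1,\alpha}}\big)<\infty$$
*and $f_t$ converges weakly to a profile, then that profile is not unstable.*

The proof is in Section 4.2.

### 3.2 The price of confinement

A *predictor* is a sequence $\hat m_j\in\mathbb R^N$ of measurable functions of $(y_i)_{i<j}$. Its cumulative error along the closed loop is
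$$\mathcal R_T=\sum_{t_j\le T}|m_j-\hat m_j|^2 .$$
For an arbitrary law of $f_0$, let $\nu^u$ be the conditional law of $\Pi f_0$ given $(1-\Pi)f_0$. Let $p_0\in(0,\infty]$ bound its density on $\mathcal U$, with $p_0=\infty$ if it has no bounded density.

**Theorem 2.** *Let $\mu$ be unstable with finitely many roots, all of real part greater than $\beta>0$. Let $B>0$ and $\epsilon\in(0,1)$. There are $\delta,C>0$, depending only on $(\mu,\beta,B,\epsilon)$, such that the following holds for every law of $f_0$, all sensors, all $\eta,\sigma,T,u>0$, and every policy and predictor. With probability at least $1-3e^{-u}$, either the plasma is not $(\mu,B,\delta)$-confined on $[0,T]$, or*
$$\frac{(1+\epsilon)\mathcal R_T}{2\sigma^2}+\frac{2u}{\epsilon}\ \ge\ \max\Big\{(\Gamma-\epsilon)T-\log(Cp_0),\ -\log\nu^u\big(\mathbb B(\Pi f_0,Ce^{-\beta T})\big)\Big\},$$
*where $\mathbb B$ denotes a closed ball in $\mathcal U$.*

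The proof is in Section 4.3.

With $\hat m_j=(1,\dots,1)$, the theorem says that over a long confinement the mean square density fluctuation per reading is at least about
$$2\sigma^2\eta\,\Gamma/N .$$
For a sample-and-hold policy, we can instead take $\hat m_{j,i}=1+\operatorname{div}H_{t_j^-}(x_i)$. The same floor then applies to the divergence of the on-policy imitation error $E+H$ at the sensors.

The mean of the second term in the maximum is the resolution entropy of $\nu^u$, in the sense of [1], at scale $Ce^{-\beta T}$. So the quantity that enters the upper bound of [1] also enters a lower bound, at a scale that shrinks exponentially. The proof does not use the form of $m_j$, and applies equally to noisy phase-space diagnostics.

**Theorem 3.** *Let $d=1$, and let $\mu\in\mathcal C^3_q$ be unstable, with no zero of any $D_k$ on the imaginary axis. Let $x_i=i/N$, where $\pi N>|k|$ whenever $D_k$ has a root, and let $\eta$ be sufficiently small. There are a policy and a predictor with the following property. Fix $\delta,\epsilon>0$ and $B>\max\{1,\|\mu\|_{\mathcal C^0_q}\}$. Let $T=\sigma^{-1/4}$ and $f_0=\mu+\sigma\psi$, where $\psi$ has mass zero. With probability tending to one as $\sigma\to0$, uniformly for $\psi$ in bounded subsets of $\mathcal C^2_q$, the plasma is $(\mu,B,\delta)$-confined on $[0,T]$ and*
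$$\mathcal R_T\le(1+\epsilon)\,\sigma^2\,\frac{e^{2\eta\Gamma}-1}{\eta}\,T .$$

The proof is in Section 4.4.

Here $\mathcal U\subset\mathcal C^2_q$ (see Appendix A.1). If $\psi$ is uniform on the unit ball of $\mathcal U$, then $\log p_0=O(\log(1/\sigma))=o(T)$. Since $(e^{2\eta\Gamma}-1)/\eta\to2\Gamma$ as $\eta\to0$, the constant $\Gamma$ in Theorem 2 cannot be increased.

### 3.3 Guarantees for large data

We now show that sparse sensing, sampling and large data are not obstructions.

**Assumption 2.** The initial state $f_0\in\mathcal C^1_q$ has mass one, and $|\hat f_0|+|\nabla_\xi\hat f_0|\le B_0e^{-\lambda_0(|k|+|\xi|)}$ for some $\lambda_0\in(0,1]$ and $B_0>0$.

Integration by parts shows that the regularity assumption of [1], with $q\ge3$, implies this bound.

Given $M\ge1$, place the sensors on a uniform grid with at least $M$ points in each direction, and let $\eta\le1/M$. For $t\in[t_j,t_{j+1})$, apply
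$$H_t(x)=-\sum_{0<|k|\le M}\frac{ik}{|k|^2}\Big(\frac1N\sum_{n=1}^Ny_{j,n}e^{-ik\cdot x_n}\Big)e^{ik\cdot x}. \tag{3}$$
This is the spectral reconstruction baseline of [1], with a frequency cutoff. We measure the noise by
$$\zeta_t=\max_{t_j\le t,\ 0<|k|\le M}\Big|\frac\sigma N\sum_{n=1}^NW_{j,n}e^{-ik\cdot x_n}\Big| .$$

**Theorem 4.** *Under Assumption 2, there are $M_0,c,C>0$, depending only on $(\lambda_0,B_0,d)$, such that the following hold.*

*(a) For $M\ge M_0$ there is a constant $C_M$, depending also on $M$, such that the policy (3) satisfies*
$$\|\rho_t-1\|_{C^1}\le Ce^{-ct}+C_M\zeta_t(1+t)^{2M+d+6},\qquad \|f_t-f_t^*\|_{L^2}+\|E_t+H_t\|_{C^1}\le\frac CM, \tag{4}$$
*as long as $C_M\zeta_t(1+t)^{2M+d+6}\le1$. In particular, if $\sigma=0$, the solution is global and its electric field decays exponentially.*

*(b) Suppose $\mu=\int f_0\,dx$ is Penrose stable. For every sufficiently large $M$ there are $T_1,\zeta_*>0$, independent of $N$, with the following property. Apply (3) before time $T_1$, and $H=0$ afterwards. On the event $\zeta_{T_1}\le\zeta_*$, the solution is global and (4) holds for all $t\ge0$ without the noise term. The constants $c,C$ now depend also on $\mu$.*

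The proof is in Section 4.5.

For any fixed $\sigma$ and $\eta$, the event in (b) has probability tending to one as $N\to\infty$. The proof also shows that the total force is integrable in time, so the velocity tails are preserved. Thus, in (b) and in the noiseless case of (a), the plasma is eventually confined forever near $\int f_0\,dx$, with $\delta=O(1/M)$ and $B$ independent of $M$. This is exactly the behavior that Theorem 1 forbids when $\sigma>0$ and the profile is unstable.

The gains $ik/|k|^2$ in (3) may be changed by $O(1/M)$. A policy of this form therefore needs to be learned only to a fixed accuracy, whatever the horizon.

## 4 Proofs

Constants $C$ may change from line to line. Three technical results are proved in the appendices.

### 4.1 Proof of Theorem 1

If $f$ and $f'$ solve (1) with the *same* control, then $g=f'-f$ solves
$$\partial_tg+v\cdot\nabla_xg+F\cdot\nabla_vg=\operatorname{div}_v(E[g]\,h), \tag{5}$$
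with $F=-(E+H)$ and $h=f'$. We regard (5) as a linear equation in $\mathcal X$, for given $F$ bounded in $C^1$ and $|h|\le B\langle v\rangle^{-q}$.

Let $Z_{t,s}$ be the volume-preserving flow of $(v,F)$ from time $s$ to time $t$, and put $\mathcal T_{t,s}g=g\circ Z_{s,t}$. By duality,
$$\|\mathcal T_{t,s}\|\le C\operatorname{Lip}(Z_{t,s})\,(1+|t-s|\,\|F\|_\infty)^{q/2}.$$
Variations $\chi$ of the position obey $\ddot\chi=(\nabla F)\chi$. Hence there is $C_0=C_0(d,q)$ such that
$$\|\mathcal T_{t,s}\|\le C_0(1+|t-s|)\quad\text{for }s,t\in[0,L],\qquad\text{if }\|F\|_{C^1}\le(1+L)^{-2}. \tag{6}$$
Moreover, $\|\operatorname{div}_v(E[g]h)\|\le CB\|E[g]\|_{L^2}\le CB\|g\|$. Thus the Duhamel formula
$$g_t=\mathcal T_{t,0}g_0+\int_0^t\mathcal T_{t,s}\operatorname{div}_v(E[g_s]h_s)\,ds \tag{7}$$
defines a bounded, mass-preserving propagator on $\mathcal X$. It is invertible, because (5) can be solved backwards in the same way. No derivative of $h$ is involved.

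**Lemma 1 (Invariant cone).** *Fix $\mu,\beta$ as in Proposition 1, with $\mathcal U\ne\{0\}$, and fix $B$. There are $\kappa,L>0$, with $\|a\|\le\frac\kappa4|a|$ on $\mathcal U$, such that for each $\epsilon>0$ some $\delta>0$ has the following property. Suppose that for almost every $t\in[0,L]$,*
$$\|F_t\|_{C^1}\le\delta,\qquad\|h_t-\mu\|_{H^{-1}}\le\delta,\qquad|h_t|\le B\langle v\rangle^{-q}. \tag{8}$$
*If $g$ solves (5) and $g_0$ lies in the cone $\mathcal K=\{g:\|g\|\le\kappa|\Pi g|\}$, then*
$$g_L\in\mathcal K,\qquad|\Pi g_L|\ge e^{\beta L}|\Pi g_0|,\qquad|e^{-LA}\Pi g_L|\ge e^{-\epsilon}|\Pi g_0| .$$

We prove the lemma in Section 4.1.1, and first deduce the theorem. The idea is that one control cannot confine two solutions whose difference lies in the cone. Before one of them escapes, the sensors collect only a bounded amount of information about which one is present.

**Step 1: reduction to one profile.** For each unstable $\mu$, choose an admissible $\beta$ below the real part of some root. For integer $B$, let $\delta_0(\mu,B)$ be given by Lemma 1 with $\epsilon=1$. Since $H^{-1}$ is separable, countably many open balls, with centers $\mu_i$ and radii $\delta_0(\mu_i,B)/2$, cover the unstable profiles. Define $\delta(\mu,B)$ as the radius of one such ball containing $\mu$, rounding $B$ up if necessary.

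It then suffices to treat one fixed triple $(\mu,B,\delta_0(\mu,B))$. The word "confined" refers to this triple below.

**Step 2: entering the cone.** For a bounded sequence $\theta$ and an observation sequence $y$, let $f^{\theta,y}$ solve (1) with initial state $\bar f+\sum\theta_n\psi_n$ and with the control that the policy computes from $y$. Let $P_\theta$ be the closed-loop law of $y$, let $\nu$ be the law of $\theta$, and put $\mathbb P=\nu(d\theta)P_\theta(dy)$.

Fix integers $j_0,R\ge1$ and a finitely supported rational sequence $w$. Put $s=t_{j_0}$ and $\psi_w=\sum w_n\psi_n$. Let $\mathcal M$ be the propagator of (5) from time $0$ to time $s$, with $F=-(E+H)$ and $h=f^{\theta,y}$. Define $G$ as the set of $(\theta,y)$ for which
$$\sup_{t\le s}\|f_t\|_{\mathcal C^1_q}+\sup_{t<s}\|H_t\|_{C^1}\le R,\qquad|\Pi\mathcal M\psi_w|\ge1,\qquad\|\mathcal M\psi_w\|\le\tfrac\kappa2|\Pi\mathcal M\psi_w| .$$
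The last two inequalities hold when $\mathcal M\psi_w$ is near a vector $a\in\mathcal U$ with $|a|=2$. The $\psi_w$ are dense in the mass-zero subspace of $\mathcal X$, and $\mathcal M$ is an isomorphism of that subspace. So every outcome whose solution exists on $[0,s]$ belongs to $G$ for some $R$ and $w$.

For $j_0\le j\le\infty$, let
$$\Omega_j=G\cap\{\text{confined on }[s,t_j)\}.$$
This event depends only on $\theta$ and $(y_i)_{i<j}$. There are countably many choices of $(j_0,R,w)$, so it suffices to prove $\mathbb P(\Omega_\infty)=0$.

For $\tau>0$, put $\theta'=\theta+\tau w$ and $\Omega'_j=\{(\theta,y):(\theta',y)\in\Omega_j\}$. Consider $g=f^{\theta',y}-f^{\theta,y}$ on $\Omega_{j_0}\cap\Omega'_{j_0}$. Since $\|E[g]\|_\infty\le C\|g\|_{\mathcal C^0_q}$, Grönwall's inequality along characteristics gives $\|g_t\|_{\mathcal C_q^0}\le C\tau$ on $[0,s]$.

Also, $g$ solves (5) with $h=f^{\theta,y}$ and the additional source $\operatorname{div}_v(E[g]g)$, whose $\mathcal X$-norm is $O(\tau^2)$. Hence $\|g_s-\tau\mathcal M\psi_w\|\le C\tau^2$, where $C$ depends only on $s,R,w$. For all sufficiently small $\tau$, it follows that
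$$g_s\in\mathcal K,\qquad|\Pi g_s|\ge\tau/2. \tag{9}$$

**Step 3: bounded information before escape.** Let $J$ be the first $j\ge j_0$ with $(\theta,y)\notin\Omega_j\cap\Omega_j'$. For fixed $\theta$, this is a stopping time for the filtration generated by $(y_i)_{i<j}$.

While both solutions are confined, $\|g_t\|\le CB$. By (9) and Lemma 1, $|\Pi g|$ grows by a factor of at least $e^{\beta L}$ over each successive interval of length $L$. Thus $J$ is bounded for each $\tau$. Reading the same growth backwards from the last full interval, and using (7) within each interval, gives
$$\|g_t\|\le Ce^{-\beta(t_{J-1}-t)},\qquad s\le t\le t_{J-1}.$$

Both densities are bounded in $C^\alpha$. Mollification at scale $r$ therefore gives $\|\rho[g]\|_\infty\le C(r^\alpha+r^{-1-d/2}\|g\|)$, and so $\|\rho[g]\|_\infty\le C\|g\|^{\vartheta}$ for some $\vartheta>0$. Put $\Delta_j=m_j(\theta,y)-m_j(\theta',y)$. We bound the terms with $j\le j_0$ using $R$, and sum a geometric series for the others. This yields
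$$\sum_{j<J}|\Delta_j|^2\le C_*\quad\text{on }\{J>j_0\},$$
with $C_*$ *independent of $\tau$*.

Under $P_\theta$, the likelihood ratio $dP_\theta/dP_{\theta'}$ of the observations before $J$ equals
$$\exp\Big(\sum_{j<J}\Big[\frac{\Delta_j\cdot W_j}{\sigma}-\frac{|\Delta_j|^2}{2\sigma^2}\Big]\Big)\,\exp\Big(\sum_{j<J}\frac{|\Delta_j|^2}{\sigma^2}\Big).$$
The first factor has mean one. By Cauchy–Schwarz, any event $D\subset\{J>j_0\}$ determined by these observations satisfies
$$P_\theta(D)^2\le e^{C_*/\sigma^2}P_{\theta'}(D). \tag{10}$$

**Step 4: conclusion.** Fix $j_1>j_0$ and put $\varepsilon_1=\mathbb P(\Omega_{j_1}\setminus\Omega_\infty)$. Condition on the coordinates of $\theta$ outside the support of $w$. The remaining coordinates and $(y_i)_{i<j_1}$ then have a joint density. Translation is continuous in $L^1$, and applying this to the density multiplied by $\mathbf 1_{\Omega_{j_1}}$ gives $\mathbb P(\Omega_{j_1}\setminus\Omega'_{j_1})\to0$ as $\tau\to0$. Hence
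$$\liminf_{\tau\to0}\mathbb P(J>j_1)\ge\mathbb P(\Omega_\infty).$$

Split $\{J>j_1\}$ into the part $D_1$ on which $(\theta,y)\notin\Omega_J$, and the rest $D_2$. Then $\mathbb P(D_1)\le\varepsilon_1$ and $D_2\subset\Omega'_{j_1}\setminus\Omega'_\infty$. The translate of $\nu$ by $\tau w$ converges to $\nu$ in total variation, so
$$\int P_{\theta'}(D_2)\,\nu(d\theta)\le\varepsilon_1+o(1).$$
By (10) and Jensen's inequality, letting $\tau\to0$ gives
$$\mathbb P(\Omega_\infty)\le\varepsilon_1+\big(e^{C_*/\sigma^2}\varepsilon_1\big)^{1/2}.$$
Finally, $\varepsilon_1\to0$ as $j_1\to\infty$. ∎

#### 4.1.1 Proof of Lemma 1

We use the following compactness result, proved in Appendix A.2.

**Lemma 2.** *Let $g^n$ solve (5) on $[0,L]$, with coefficients satisfying (8) for some $\delta_n\to0$. If $g_0^n\rightharpoonup g_0$ in $\mathcal X$, then $g_t^n\rightharpoonup e^{t\mathcal L}g_0$ for each $t$. Moreover, $E[g^n_t]\to E[e^{t\mathcal L}g_0]$ strongly in $L^2([0,L]\times\mathbb T^d)$.*

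Suppose Lemma 1 fails for given $\kappa,L,\epsilon$. Then there are counterexamples $g^n$ with $\delta_n\to0$, normalized so that $|\Pi g_0^n|=1$ and $\|g^n_0\|\le\kappa$. Pass to a subsequence with $g^n_0\rightharpoonup g_0$. Since $\Pi$ has finite rank, $a=\Pi g_0$ has norm one, and $\Pi g_L^n\to e^{LA}a$.

Put $\Lambda=|e^{LA}a|\ge e^{\gamma L}$. Proposition 1 gives
$$\|e^{s\mathcal L}g_0\|\le C\big(\Lambda e^{-\gamma(L-s)}+\kappa e^{\beta s}\big),\qquad0\le s\le L.$$
By (6), (7) and the *strong* convergence of the fields,
$$\limsup_n\|g^n_L\|\le C_0(1+L)\kappa+C\int_0^L(1+L-s)\|e^{s\mathcal L}g_0\|\,ds\le C_1(\Lambda+\kappa e^{\beta L}).$$
Here $C_1\ge1$ depends on $\mu,\beta,B$, but not on $\kappa$, $L$ or $\epsilon$.

Choose $\kappa\ge3C_1$ large enough that $\|\cdot\|\le\frac\kappa4|\cdot|$ on $\mathcal U$, and choose $L$ with $e^{(\gamma-\beta)L}\ge3C_1$. Then
$$\limsup_n\|g_L^n\|\le\tfrac23\kappa\Lambda,\qquad|\Pi g^n_L|\to\Lambda\ge3e^{\beta L},\qquad|e^{-LA}\Pi g_L^n|\to1 .$$
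All three conclusions therefore hold for large $n$, a contradiction. ∎

### 4.2 Proof of Corollary 1

Suppose the bounds hold and $f_t\rightharpoonup\mu$. The uniform tail bound gives $f_t\to\mu$ in $H^{-1}$ and $\rho_t\rightharpoonup1$. Schauder estimates and compactness then give $E_t\to0$ in $C^1$.

Let $H_\infty$ be any $C^1$ limit point of $(H_{t_j})$. Passing to the limit in (1) on the corresponding intervals $[t_j,t_{j+1})$ gives $H_\infty(x)\cdot\nabla_v\mu=0$. A nonzero integrable function cannot be invariant along a direction, so $H_\infty=0$. Thus $H_t\to0$ in $C^1$.

For some $B$ and every $\delta>0$, the plasma is therefore eventually $(\mu,B,\delta)$-confined. Theorem 1 applies. ∎

### 4.3 Proof of Theorem 2

Condition on $(1-\Pi)f_0$, and write $\theta=\Pi f_0$. Take $\delta$ from Lemma 1, applied with $\epsilon'=\epsilon L/\dim\mathcal U$. For an observation sequence $y$, let $\Sigma(y)\subset\mathcal U$ be the set of $\theta$ whose solution is confined on $[0,T]$ by the control computed from $y$. We claim that
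$$\operatorname{vol}\Sigma(y)\le Ce^{-(\Gamma-\epsilon)T},\qquad\operatorname{diam}\Sigma(y)\le Ce^{-\beta T}. \tag{11}$$

For $iL\le T$, put $a_i(\theta)=\Pi f^{\theta,y}_{iL}$. These vectors are bounded uniformly on $\Sigma(y)$, and $a_0(\theta)=\theta$. The difference of two initial states lies in $\mathcal U\subset\mathcal K$, so Lemma 1 applies at every step. Its second conclusion gives the diameter bound.

By its third conclusion, $a_i(\Sigma)$ is the image of $e^{-LA}a_{i+1}(\Sigma)$ under an $e^{\epsilon'}$-Lipschitz map. Since $\det e^{LA}=e^{L\Gamma}$, the outer volumes satisfy
$$\operatorname{vol}a_i(\Sigma)\le e^{-(\Gamma-\epsilon)L}\operatorname{vol}a_{i+1}(\Sigma).$$
Iteration proves (11).

Now define
$$\varphi_1=\frac{\mathbf 1_{\theta\in\Sigma(y)}\,e^{(\Gamma-\epsilon)T}}{Cp_0},\qquad\varphi_2=\frac{\mathbf 1_{\theta\in\Sigma(y)}}{\nu^u(\mathbb B(\theta,Ce^{-\beta T}))}.$$
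By (11), $\int\varphi_i\,d\nu^u\le1$ for every $y$. For $\varphi_2$, this holds because the ball contains $\Sigma(y)$ whenever $\theta\in\Sigma(y)$.

Let $Q$ be the law of the process $y_j=\hat m_j+\sigma W_j$, for $t_j\le T$. It does not depend on $\theta$. Hence $\mathbb E[\varphi_i\,dQ/dP_\theta]\le1$. By Markov's inequality, with probability at least $1-2e^{-u}$,
$$\max_i\log\varphi_i\le u+\log\frac{dP_\theta}{dQ}=u+\frac{\mathcal R_T}{2\sigma^2}+Y,\qquad Y=\frac1\sigma\sum_{t_j\le T}(m_j-\hat m_j)\cdot W_j .$$
The variable $\exp(\epsilon Y-\epsilon^2\mathcal R_T/(2\sigma^2))$ has mean one. So $Y\le\epsilon\mathcal R_T/(2\sigma^2)+u/\epsilon$ with probability at least $1-e^{-u}$. Combining the two bounds proves the theorem. ∎

### 4.4 Proof of Theorem 3

The policy cancels a Kalman estimate of the field. Write $*$ for convolution in time on $[0,t]$, acting mode by mode. We use the Paley–Wiener theorem in the following form [20, Chapters 2 and 7].

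> Let $K\in L^1(\mathbb R_+)$, and suppose that $1+\int_0^\infty e^{-zt}K\,dt$ has no zero on the imaginary axis. Then $(1+K*)^{-1}=1+(R^u+R^s)*$, where $R^s\in L^1$. The kernel $R^u$ is a sum of terms $P(t)e^{zt}$ over the zeros $z$ in the right half-plane, where $P$ is a polynomial of degree less than the multiplicity of $z$.

Here $\|K_k\|_{L^1}\le Ck^{-2}$. Using the Neumann series for large $k$, we get $\sum_k\|R_k^s\|_{L^1}<\infty$.

**The filter.** Let $\mathcal V$ be the space of real linear combinations of the real and imaginary parts of $t^ne^{zt+ikx}$, where $z$ is a root of $D_k$ and $n$ is less than its multiplicity. In this proof, $A$ denotes $\partial_t$ on $\mathcal V$, so that $\operatorname{tr}A=\Gamma$. Fix an inner product on $\mathcal V$, and put $\mathsf Sa=(a(0,x_i))_i$. Define
$$G=\sum_{j\ge1}e^{-j\eta A^\top}\mathsf S^\top\mathsf Se^{-j\eta A},\qquad G'=G+\mathsf S^\top\mathsf S=e^{\eta A^\top}Ge^{\eta A},\qquad\mathsf L=G'^{-1}\mathsf S^\top .$$
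The sensors separate the unstable Fourier modes. For small $\eta$, distinct roots of each $D_k$ have distinct values of $e^{\eta z}$. Hence $G$ is positive definite.

The matrix
$$\mathsf F=e^{\eta A}(1-\mathsf{LS})=G^{-1}e^{-\eta A^\top}G$$
has spectral radius less than one. Direct substitution shows that the recursion $b_{j+1}=\mathsf Fb_j-e^{\eta A}\mathsf LW_j$ has stationary covariance $G^{-1}$. Furthermore,
$$1+\operatorname{tr}(\mathsf SG^{-1}\mathsf S^\top)\le\det(I+\mathsf SG^{-1}\mathsf S^\top)=\frac{\det G'}{\det G}=e^{2\eta\Gamma}. \tag{12}$$

Define recursively, starting from $\hat r_{0^-}=0$,
$$\hat m_j=(1+\hat r_{t_j^-}(x_i))_i,\qquad I_j=y_j-\hat m_j,\qquad\hat r_t=\sum_{t_j\le t}\big[(1+K*)\mathsf LI_j\big](t-t_j).$$
Let $H_t$ be the mean-zero antiderivative of $\hat r_t$. Then $F=-(E+H)$ has mean zero, and $\partial_xF=u$, where $u=\rho-1-\hat r$.

**The closed loop.** Put $U_t=\sup_{s\le t}\|u_s\|_\infty$, and suppose that $tU_t\le1$. The characteristic ending at $(x,v)$ at time $t$ satisfies
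$$|V_s-v|\le CtU_t,\qquad|X_s-x+(t-s)v|\le Ct^2U_t .$$
Expand $f_t=\mu(V_0)+\sigma\psi(X_0,V_0)$ around the free characteristic. The first-order term from $\mu$ is $-\mu'(v)\int_0^tF_s(x-(t-s)v)\,ds$, and its velocity integral is $-K*u$. Also $\sum_{k\ne0}|\hat\psi(k,kt)|\le C(1+t)^{-2}$. Therefore
$$\rho-1=-K*u+e,\qquad\|e_t\|_\infty\le C\sigma(1+t)^{-2}+C(1+t)^3U_t(U_t+\sigma), \tag{13}$$
where $e$ is continuous in time.

Inverting $(1+K*)u=e-\hat r$ gives $u_t=u^s_t+a_t(0,\cdot)$. Here $u^s=e+R^s*e$, and $a_t\in\mathcal V$ is defined by
$$a_t=\int_0^te^{(t-s)A}\Big(\sum_kR^u_k(\cdot)\,\hat e_s(k)e^{ikx}\Big)ds-\sum_{t_j\le t}e^{(t-t_j)A}\mathsf LI_j .$$
Since $m_j-\hat m_j=\mathsf Sa_{t_j^-}+(u^s_{t_j}(x_i))_i$, we obtain
$$a_{t_{j+1}^-}=\mathsf Fa_{t_j^-}-\sigma e^{\eta A}\mathsf LW_j+O\Big(\|u^s_{t_j}\|_\infty+\sup_{[t_j,t_{j+1}]}\|e_t\|_\infty\Big). \tag{14}$$

Let $\ell=\log(1/\sigma)$. With probability tending to one, $|W_j|\le\ell$ for all $t_j\le T$. On this event, as long as $\|e_t\|_\infty\le\sigma\ell$, equation (14) gives $U_t\le C\sigma\ell$. Then (13) improves to
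$$\|e_t\|_\infty\le C\sigma(1+t)^{-2}+C\sigma^{5/4}\ell^2<\sigma\ell .$$
By continuity, these bounds hold on all of $[0,T]$.

Since $T^2U_T\to0$, the characteristics satisfy $|\partial_xX_0|\le C$ and $|\partial_xV_0|\le CTU_T$. Thus $\|f_t-\mu\|_{\mathcal C^0_q}$, $\|\rho_t-1\|_{C^1}$ and $\|F_t\|_{C^1}$ tend to zero uniformly on $[0,T]$. This proves confinement.

Finally, $e_t/\sigma$ is bounded by a fixed function vanishing at infinity, plus a uniform $o(1)$ term. Convolution with $R^s$ and with $(\mathsf F^j)$ preserves this property. By (14), the mean square of $(m_j-\hat m_j)/\sigma-\mathsf Sb_j$ over $t_j\le T$ tends to zero, where $b_0=0$. The ergodic theorem for $(b_j)$ now gives
$$\frac{\eta\mathcal R_T}{\sigma^2T}\to\operatorname{tr}(\mathsf SG^{-1}\mathsf S^\top)\quad\text{in probability}.$$
Together with (12), this completes the proof. ∎

### 4.5 Proof of Theorem 4

Put $g_t(x,v)=f_t(x+tv,v)$, and let $F_l(t)$ be the Fourier coefficients of $F=-(E+H)$. Equation (1) becomes $g=f_0+\mathcal Q(F,g)$, where
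$$\widehat{\mathcal Q(F,g)}_t(k,\xi)=-i\sum_{l\ne0}\int_0^t(\xi-ks)\cdot F_l(s)\,\hat g_s(k-l,\xi-ls)\,ds .$$
The density satisfies $\hat\rho_t(k)=\hat g_t(k,kt)$ and $\partial_t\hat\rho_t(k)=k\cdot\nabla_\xi\hat g_t(k,kt)$.

Set $p=d+6$, $\omega_0=\lambda_0/8$ and $t_*=16/\lambda_0$. For a parameter $\lambda_\infty\in[0,\lambda_0/4]$, define
$$\omega(t)=\omega_0+2\log^+(t/t_*),\qquad\lambda(t)=\lambda_\infty+\int_t^\infty\frac{\omega(s)\,ds}{(1+s)^2}.$$
Then $\omega_0/(1+t)\le\lambda(t)\le\lambda_0/2$. Write $[k,\xi]=1+|k|+|\xi|$ and $|\hat g|_1=|\hat g|+|\nabla_\xi\hat g|$. We use the norms
$$\begin{aligned}
\|F\|_\circ&=\sup_{t,\,k\ne0}e^{\lambda(t)[k,kt]}[k,kt]^p\,|F_k(t)|,\\
\|g\|_*&=\sup_{t,\,k\ne0}e^{\lambda(t)[k,kt]}[k,kt]^p\,|\hat g_t|_1(k,kt),\\
\|g\|_\sharp&=\|g\|_*+\sup_{t,k,\xi}e^{\lambda(t)[k,\xi]}[k,\xi]^{p-1}|\hat g_t|_1(k,\xi).
\end{aligned}$$
We work with real $g$ for which $\hat g$ and $\nabla_\xi\hat g$ are continuous. Assumption 2 gives $\|f_0\|_\sharp\le B_1$, where $B_1=CB_0$.

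**Lemma 3.** *We have $\|\mathcal Q(F,g)\|_\sharp\le C\|F\|_\circ\|g\|_\sharp$. If in addition $\hat g_t(0,\cdot)=0$ for all $t$, then for every $T_1\geq0$,*
$$\|\mathbf 1_{t\ge T_1}\mathcal Q(F,g)\|_*\le\frac{C}{1+T_1}\|F\|_\circ\|g\|_\sharp .$$
*The constant depends only on $\lambda_0$ and $d$.*

The proof is in Appendix B.

**Part (a).** Let $n\ge M$ be the number of grid points in each direction. By the aliasing formula, the policy (3) gives $F=\mathcal Fg+F^{\rm noise}$. Here $(\mathcal Fg)_k(t)$ equals $-ik/|k|^2$ multiplied by
$$\begin{cases}\hat g_t(k,kt),&|k|>M,\\[2pt]\displaystyle\int_{t_j}^tk\cdot\nabla_\xi\hat g_s(k,ks)\,ds-\sum_{l\in2\pi n\mathbb Z^d\setminus\{0\}}\hat g_{t_j}(k+l,(k+l)t_j),&0<|k|\le M,\end{cases}$$
for $t\in[t_j,t_{j+1})$. The term $F^{\rm noise}$ has only modes $0<|k|\le M$, each bounded by $\zeta_t$.

We claim that
$$\|\mathcal Fg\|_\circ\le\frac CM\|g\|_* . \tag{15}$$
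For $|k|>M$ this is immediate. For $|k|\le M$ and $t_j\le s\le t$, the weight at $(k,t)$ is at most a constant times the weight at $(k,s)$, because $M\eta\le1$. The time integral therefore contributes at most $C\eta\|g\|_*$.

In the aliasing sum, $|k+l|-|k|\ge|l|/2$. The weight at $(k+l,t_j)$ thus exceeds that at $(k,t_j)$ by a factor of at least $e^{\omega_0|l|/2}$. Summing over $|l|\ge2\pi M$ proves (15). Changing the gains by $O(1/M)$ adds a term that obeys the same bound.

Truncate the noise after a time $T$, and suppose that $\|F^{\rm noise}\|_\circ\le1/M$. By Lemma 3 and (15), for $M\ge M_0$ the map
$$g\mapsto f_0+\mathcal Q(\mathcal Fg+F^{\rm noise},g)$$
is a $\frac12$-contraction of the ball $\|g\|_\sharp\le2B_1$. Its fixed point satisfies
$$\|F\|_\circ+\|g-f_0\|_\sharp\le C/M,\qquad\|g-g^{(0)}\|_\sharp\le C\|F^{\rm noise}\|_\circ, \tag{16}$$
where $g^{(0)}$ is the fixed point without noise.

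To identify the fixed point, solve the linear transport equation with its force $F$ by characteristics. This gives a solution in $\mathcal C^1_q$. In the free-streaming frame, that solution and $g$ are $H^1$ solutions of the same linear equation, so they coincide by the $L^2$ energy identity. Hence $g$ is the closed-loop solution on $[0,T]$.

Taking $\lambda_\infty=\lambda_0/4$ shows that the noiseless density converges to one exponentially in $C^1$. Taking $\lambda_\infty=0$ gives $(1+t)\lambda(t)\le C+2\log(1+t)$, and so
$$\|F^{\rm noise}\|_\circ\le C_M\zeta_T(1+T)^{2M+p}.$$
The noiseless solution is the same for both choices. Now (16), with $T=t$ and a larger $C_M$, gives (4).

**Part (b).** There is $c_*>0$ such that $(1+K_k*)^{-1}=1+R_k*$ with
$$\sup_k\int_0^\infty e^{c_*|k|t}|R_k(t)|\,dt<\infty .$$
For large $k$, this follows from the Neumann series and $|K_k(t)|\le B_0te^{-\lambda_0|k|t}$. Each of the finitely many other $D_k$ is holomorphic and zero-free slightly beyond the imaginary axis. The Paley–Wiener theorem then applies to $e^{c_*|k|t}K_k$.

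Choose $\lambda_\infty=\min\{c_*,\lambda_0\}/4$, and choose $T_1\ge M$ with $\lambda(T_1)\le c_*/2$. For $T_1\le s\le t$ and $r=|k|(t-s)$, the ratio of the weights at $(k,t)$ and $(k,s)$ is at most $e^{c_*r/2}(1+r)^p$. So $(1+K*)^{-1}$ is bounded in $\|\cdot\|_\circ$ on forces supported in $t\ge T_1$, uniformly in $M$.

Let $F^-$ be the closed-loop force on $[0,T_1)$, extended by zero. If $\zeta_*$ is small enough, (16) gives $\|F^-\|_\circ\le C/M$. For any small force $F$, Lemma 3 and the Neumann series solve $g=f_0+\mathcal Q(F,g)$ in the form
$$g[F]=f_0+\mathcal Q(F,f_0)+\mathcal N(F).$$
Here $\mathcal N(0)=0$, and $\mathcal N$ is $C\varepsilon$-Lipschitz on the ball $\|F\|_\circ\le\varepsilon$.

Put $(\mathcal F_0g)_k(t)=-\mathbf 1_{t\ge T_1}\,ik|k|^{-2}\hat g_t(k,kt)$. The force after $T_1$ must solve $F^+=\mathcal F_0g[F^-+F^+]$. For gradient fields supported in $t\ge T_1$, we have $\mathcal F_0\mathcal Q(F^+,\mu)=-K*F^+$. The equation therefore becomes
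$$F^+=(1+K*)^{-1}\mathcal F_0\Big[f_0+\mathcal Q(F^-,f_0)+\mathcal Q(F^+,f_0-\mu)+\mathcal N(F^-+F^+)\Big].$$
The first term contributes $O(1/T_1)$ by Assumption 2, and the second contributes $O(1/M)$. By Lemma 3, the third is a linear map of norm $O(1/T_1)$.

For a suitable $C'$ and all large $M$, the right side is thus a contraction of the ball $\|F^+\|_\circ\le C'/M$. Its fixed point is identified with the closed-loop solution as before. We obtain $\|F\|_\circ+\|g-f_0\|_\sharp\le C/M$ for all time, with $\lambda_\infty>0$. This proves (b). ∎

## 5 Discussion

Sparse sensing and noisy sensing are different kinds of constraint. Sparsity and sampling cost nothing in the long run, even for large data. Noise is harmless when the expert's final profile is Penrose stable. When that profile is unstable, noise imposes an error rate $2\sigma^2\Gamma$ and eventually ends confinement. For unstable targets, no improvement of the learning algorithm can remove the finite horizon.

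Several questions remain open. Theorem 1 gives no rate for the exit time, while Theorem 4 guarantees a time that is a power of $1/\sigma$, so the optimal confinement time is undetermined. Our lower bounds concern confinement in the sense of (2), and do not cover large, rapidly oscillating controls. Marginally stable profiles are not treated. Finally, we prove sharpness of the constant only in one dimension and for the prediction error. The smallest achievable electric energy may involve a different constant.

## Appendix A. Technical results for Theorems 1 and 2

### A.1 Proof of Proposition 1

Complexify $\mathcal X$. It is the orthogonal sum of its spatial Fourier modes $\mathcal X_k$. By (6), free transport has norm $O(1+|t|)$, so its resolvent $R_0(z)$ is uniformly bounded on $\operatorname{Re}z\ge\beta$.

The perturbation $\mathcal Bg=\operatorname{div}_v(E[g]\mu)$ is bounded. It vanishes on $\mathcal X_0$ and has rank one on every other $\mathcal X_k$. There, integration by parts (in the sense of distributions) gives
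$$\det(1-\mathcal BR_0(z))=1-\int\frac{ik\cdot\nabla\mu}{|k|^2(z+ik\cdot v)}\,dv=D_k(z).$$
Consequently
$$(z-\mathcal L)^{-1}=R_0+D_k^{-1}R_0\mathcal BR_0\quad\text{on }\mathcal X_k .$$

On $\operatorname{Re}z\ge\beta$, the integrand defining $D_k-1$ is bounded by $\beta^{-2}|\mu|$. For each fixed $R$, the $|\mu|$-measure of the slab $\{v:|z+ik\cdot v|\le R\}$ tends to zero as $|k|+|z|\to\infty$. Hence $D_k(z)\to1$ in this limit. There are therefore finitely many roots in this half-plane, and the resolvent is uniformly bounded away from them.

By the Weinstein–Aronszajn formula [21, §IV.6], the algebraic multiplicity of such an eigenvalue on $\mathcal X_k$ equals its order as a zero of $D_k$. Let $\Pi$ be the sum of the corresponding Riesz projections. It is real, since the roots occur in conjugate pairs. By the resolvent formula, its range lies in the span of the distributions
$$e^{ik\cdot x}(z+ik\cdot v)^{-n}\,k\cdot\nabla\mu,$$
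where $k\neq0$, $z$ is a root of $D_k$, and $n\ge1$.

On $\ker\Pi$, the resolvent is holomorphic and uniformly bounded on $\operatorname{Re}z\ge\beta$. The Gearhart–Prüss theorem [22, Theorem V.1.11] states that, on a Hilbert space, such a resolvent bound implies that the semigroup is $O(e^{\beta t})$. ∎

### A.2 Proof of Lemma 2

By (7) and Grönwall's inequality, $g^n$ is bounded in $L^\infty([0,L];\mathcal X)$. We omit the index $n$ for now. Write $g_0=g^0_0+\operatorname{div}U_0$, with $g_0^0$ and $U_0$ bounded in $L_q^2$.

For a volume-preserving $C^1$ diffeomorphism $Z$, the push-forward $Z_*U=(DZ\,U)\circ Z^{-1}$ satisfies $\operatorname{div}Z_*U=(\operatorname{div}U)\circ Z^{-1}$. So (7) gives $g_t=g^0_t+\operatorname{div}U_t$, where
$$g_t^0=g_0^0\circ Z_{0,t},\qquad U_t=(Z_{t,0})_*U_0+\int_0^t(Z_{t,s})_*\big(0,E[g_s]h_s\big)\,ds .$$
These functions are bounded in $L^\infty_tL^2_q$, and they satisfy
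$$(\partial_t+v\cdot\nabla_x)g^0=-\operatorname{div}_v(Fg^0),\qquad(\partial_t+v\cdot\nabla_x)U_i^x=U_i^v-\operatorname{div}_v(FU_i^x).$$

We apply the averaging lemma of DiPerna and Lions [23]. It states that if $u,G_0,G_1$ are bounded in $L^2_{t,x,v}$ and $(\partial_t+v\cdot\nabla_x)u=G_0+\operatorname{div}_vG_1$, then $\int u\,\psi(v)\,dv$ is bounded in $H^{1/4}_{\rm loc}$ in $(t,x)$, for each $\psi\in C_c^\infty$.

Velocities $|v|>R$ contribute $O(R^{-(q-d)/2})$ in $L^\infty_tL^2_x$ to $\int g^0dv$ and $\int U^xdv$. The ends of the time interval are controlled by the $L^\infty_t$ bound. Thus these two integrals are precompact in $L^2([0,L]\times\mathbb T^d)$, and so is $E[g^n]$.

Take a subsequence with $E[g^n]\to e$ strongly. For $\phi\in C_c^\infty$, formula (7) reads
$$\langle g_t^n,\phi\rangle=\langle g^n_0,\phi\circ Z^n_{t,0}\rangle-\int_0^t\!\!\iint h^n_s\,E[g^n_s]\cdot\nabla_v(\phi\circ Z^n_{t,s})\,dx\,dv\,ds .$$
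The test functions converge in $C^1$ to those of the free flow, with supports in a fixed compact set. Also $h^n\to\mu$ weak-$*$ in $L^\infty$. We can therefore pass to the limit.

For each $t$, it follows that $g^n_t$ converges weakly to $g_t$, the solution of free transport with source $\operatorname{div}_v(e\mu)$ and initial value $g_0$. Weak continuity of $E[\cdot]$ gives $e=E[g]$, so $g_t=e^{t\mathcal L}g_0$. The limit is unique, and hence the whole sequence converges. ∎

## Appendix B. Technical result for Theorem 4

**Proof of Lemma 3.** Normalize $\|F\|_\circ=\|g\|_\sharp=1$. Put
$$a=[k,\xi],\qquad b_1=[l,ls],\qquad b_2=[k-l,\xi-ls],$$
so that $a\le b_1+b_2$. From the formula for $\mathcal Q$ and its $\xi$-derivative,
$$e^{\lambda(t)a}|\hat{\mathcal Q}_t|_1(k,\xi)\le C\sum_{l\ne0}\int_0^t(1+|\xi-ks|)\,e^{-(\lambda(s)-\lambda(t))a}\,b_1^{-p}b_2^{1-p}\,ds .$$
We split the pairs $(l,s)$ into region I, where $b_2\ge a/2$, and the remaining region II, where $b_1\ge a/2$. Since $p=d+6$ and $|l|\ge1$, we have
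$$\sum_{l\ne0}b_1^{-p}\le C(1+s)^{-p},\qquad\sum_{l\ne0}\int_0^\infty b_2^{3-p}\,ds\le C\sum_l(1+|k-l|)^{4-p}\le C. \tag{17}$$

**General $\xi$, with weight $a^{p-1}$.** In region I, use $1+|\xi-ks|\le(1+s)a$ and $(1+s)^{1-p}\le C|\lambda'(s)|$. By (17), the contribution is at most
$$C\int_0^t|\lambda'(s)|\,a\,e^{-(\lambda(s)-\lambda(t))a}\,ds\le C .$$
In region II, use $1+|\xi-ks|\le(1+s)b_2\le b_1b_2$. The weighted integrand is then at most $Cb_2^{2-p}$, and (17) applies.

**The case $\xi=kt$ and $k\ne0$, with weight $a^p$.** Put $r=|k|(t-s)$. Since $\omega$ is nondecreasing,
$$(\lambda(s)-\lambda(t))\,a\ge\frac{\omega(s)\,r}{1+s}.$$
We also have $1+t\le(1+s)(1+r)$.

In region I, use $a\le C|k|(1+s)(1+r)$ and $e^{-\omega_0r/(1+s)}\le C(1+s)^5(1+r)^{-5}$. Since $p\ge7$, the contribution is at most
$$C\int_0^t|k|(1+r)^{-3}(1+s)^{6-p}\,ds\le\frac C{1+t}\int_0^t\frac{|k|\,ds}{(1+r)^2}\le\frac C{1+t}.$$

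In region II, the weighted integrand is at most $C\,\Theta\,b_2^{1-p}$, where $\Theta=(1+r)e^{-\omega(s)r/(1+s)}$. If $l=k$, then $b_2=1+r\ge\Theta$, so the contribution is bounded by (17). If $l\ne k$, we claim that
$$\Theta\le\frac{Cb_2^2}{1+t}. \tag{18}$$

Suppose first that $r\le1+s$. The identity $kt-ls=k(t-s)+(k-l)s$ gives
$$b_2\ge1+2\pi(1+s)-r\ge\max\{1+r,\,1+t\},$$
and (18) follows.

Suppose next that $u=r/(1+s)\ge1$. Then $(1+t)(1+r)\le4r^2$, and
$$r^2e^{-\omega(s)u}\le(1+s)^2e^{-(\omega(s)-\omega_0)}\,u^2e^{-\omega_0u}\le C,$$
because $e^{-(\omega(s)-\omega_0)}=\min\{1,t_*^2/s^2\}$. This proves (18) in the second case as well.

By (17) and (18), the terms with $l\neq k$ in region II contribute at most $C/(1+t)$. Adding all contributions proves the first assertion. If $\hat g_t(0,\cdot)=0$, the terms with $l=k$ vanish. Every remaining contribution to $\|\cdot\|_*$ then carries the factor $(1+t)^{-1}$, which proves the second assertion. ∎
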